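# Tight Churn–Latency Trade-offs for Distributed Dictionaries and Shared Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast a peer-to-peer network can serve a dictionary or a shared memory, as a function of its churn rate. The network has $n$ nodes with polylogarithmic bandwidth and two communication steps per round. An oblivious adversary replaces up to $C=O(n/\log n)$ nodes in every round. Augustine, Cruciani and Gillani maintain a skip list under such churn with $O(\log n)$-round updates and queries. They ask for lower bounds and for the boundaries between maintainability classes.

We show that, after a warm-up of $O(n/C)$ rounds, the optimal time for an update followed by a query is
$$\Theta\left(\frac{\log n}{\log (n/C)}+\frac{\log \kappa}{\log\log n}\right).$$
Here $\kappa$ bounds the number of simultaneous operations on one key, and the nodes know the churn and workload bounds. With polylogarithmic contention, constant time is therefore possible exactly when $C\le n^{1-\Omega(1)}$. If there are $\tilde O(n)$ stored items and $\tilde O(C)$ operations per round, the work is polylogarithmic per operation and per replaced node, including the upkeep of the overlay.

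Ordered search obeys a different law. With $O(\log n)$-bit keys and $\tilde O(C)$ queries per round, the optimal time is $\Theta(1+\log C/\log\log n)$. Our lower bounds hold for all randomized protocols that, with high probability, answer correctly and overload no node.

## 1 Introduction

A peer-to-peer (P2P) network stores its data on machines that keep joining and leaving. This *churn* erases both the data and the routing information needed to find it. A line of work has produced overlays that provably survive nearly linear adversarial churn [3, 4, 8, 11]. Building on it, Augustine, Cruciani and Gillani [1] maintain a skip list while $O(n/\log n)$ nodes are replaced per round. Their updates and queries take $O(\log n)$ rounds.

They also propose a classification. A data structure is *$t$-maintainable* if it has a maintenance cycle of $t$ rounds, and their framework then tolerates churn $O(n/t)$. They conjecture that skip lists need $\Omega(\log n)$ rounds. They ask whether anything is $\log\log n$-maintainable, and where the boundaries between the classes lie.

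Behind these questions is a basic one: *at a given churn rate, how fast can a distributed data structure be?* We answer it for dictionaries, ordered sets and shared memory, at every churn rate from $1$ to $O(n/\log n)$. For a dictionary with low contention, the optimal time under churn $n/t$ turns out to be $\Theta(\log n/\log t)$.

### 1.1 Model: Dynamic Networks with Churn

We use the model of [1], and fix some details on which tight bounds depend.

**Churn.** The set $V_t$ of nodes present in round $t$ has size $n$. The network runs for $n^d$ rounds, for a constant $d\ge2$. IDs are never reused, and come from a space of size $n^\gamma$ for a large constant $\gamma\ge6$. The nodes initially form a path, and there is no churn up to round $B=\Theta(\log n)$.

At the start of each later round, at most $C$ nodes leave without warning and equally many arrive. A newcomer in round $t$ knows the ID of a *host* in $V_{t-1}\cap V_t$. Newcomers of the same round have distinct hosts. Throughout,
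$$1\le C=O(n/\log n),\qquad L=n/C.$$
The adversary is *oblivious*. It fixes the whole *schedule* (churn, IDs, hosts, keys and operations) without seeing the protocol's coins.

**Communication.** A round has two steps. In each step a node may send up to $b=\operatorname{polylog}(n)$ bits in total, to IDs that it knows. Messages carry the sender's ID and arrive by the end of the step. Messages to absent nodes vanish. If more than $b$ bits are sent to a present node in one step, the execution is *overloaded*, and this counts as a failure. An invitation followed by an acceptance creates an edge. When one endpoint leaves, the other notices at once. *Work* is the number of messages sent and edges created.

Some provision like the second step is necessary, since otherwise a chain of newcomers can be cut off from the network [11, Lemma 4]. Spartan [4] also has two steps and uses the second for replies. We allow any message in it.

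We assume that $n$ is large. The notation $\tilde O$ hides polylogarithmic factors in $n$. "With high probability" (w.h.p.) means with probability $1-n^{-a}$ for any desired constant $a$. Our protocols need $b$ to be a sufficiently large polylogarithm. Our lower bounds hold for every polylogarithm.

### 1.2 Problem Statement

**Shared memory.** Cells have $O(\log n)$-bit names and values, and are initially zero. After the bootstrap, a node may issue reads and writes from the round after its arrival. A read issued in round $t$ returns the value left by the writes issued before round $t$. Among simultaneous writes to a cell, the largest value wins. Values persist after their writers leave. The *latency* is $Q$ if every read is answered within $Q$ rounds, provided its issuer stays that long. By convention $Q\ge1$.

A workload has *rate* $\lambda$, *contention* $\kappa$ and *size* $M$ if, in every round:

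- there are $\tilde O(\lambda)$ operations in total, $\tilde O(1)$ per node and $\tilde O(\kappa)$ per cell;
- $\tilde O(M)$ cells are nonzero.

We take $1\le\kappa\le\lambda\le n$. The nodes know $n,C,\lambda,\kappa,M$.

**Dictionaries and ordered sets.** As in [1], each node holds a key, which is present for as long as the node is. Keys are distinct positive $O(\log n)$-bit integers, chosen separately from the IDs. A *dictionary* answers membership queries. An *ordered set* answers predecessor queries, which ask for the largest key below a given value. Rate and contention of queries are defined as above.

The structure has *update time* $I$ and *query time* $Q$ if the following holds. A query issued in round $t$ by a node that stays is answered by round $t+Q$. The answer is correct for some set that contains every key present throughout $[t-I,t+Q]$ and no key absent throughout it. We call $I+Q$ the *maintenance time*.

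**Work.** Following [1], a protocol is *dynamically resource competitive* if its work in any interval is $\tilde O(1)$ per event. Events are counted from $O(\log n)$ rounds before the interval begins. For us an event is a replaced node or an issued operation.

### 1.3 Our Contributions

#### 1.3.1 Main Result

Write
$$\tau=\frac{\log n}{\log L}+\frac{\log\kappa}{\log\log n}.$$

**Theorem 1 (Main Theorem).** *Let $n\le M\le nL$. There is a protocol that w.h.p. implements a shared memory for $n^d$ rounds, under every oblivious schedule with churn $C=O(n/\log n)$, rate $\lambda$, contention $\kappa$ and size $M$.*

1. *The latency is $O(\log n/\log\log n)$ during a warm-up of $O(L)$ rounds, in which churn is allowed. Afterwards it is $O(\tau)$.*
2. *In any interval after the warm-up, the work is $\tilde O(1)$ per operation plus $\tilde O(\lambda/C+M/n)$ per replaced node. Both are counted from $O(\log n+\lambda/C+M/n)$ rounds before the interval.*

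**Theorem 2 (Lower bounds).** *Consider a protocol that tolerates churn $C$ and, on every schedule, errs or overloads with probability at most $1/n$. The following hold even after a warm-up, and even with shared randomness and unlimited local computation.*

1. *A shared memory, or a dictionary with $I\le L/4$, has $Q=\Omega(\log n/\log L)$, even if only one query is ever issued.*
2. *With contention $\kappa$, the latency of a shared memory and the maintenance time of a dictionary are $\Omega(\log\kappa/\log\log n)$.*
3. *An ordered set has maintenance time $\Omega(\log C/\log\log n)$, even if only one query is ever issued.*

Thus the latency that Theorem 1 achieves after the warm-up is optimal. We also obtain tight bounds for the two search problems.

**Theorem 3.** *After a warm-up of $O(L)$ rounds, the optimal maintenance time is*

- *$\Theta(\tau)$ for a dictionary with contention $\kappa$, at any query rate $\lambda\le n$;*
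- *$\Theta(1+\log C/\log\log n)$ for an ordered set with query rate at most $C$.*

*For query rate at most $C$, both are attained by protocols that are dynamically resource competitive after the warm-up.*

| Churn per round | Dictionary, $\kappa=1$ | Ordered set, query rate $C$ |
|---|---|---|
| $\operatorname{polylog} n$ | $\Theta(1)$ | $\Theta(1)$ |
| $n^{\varepsilon}$, fixed $0<\varepsilon<1$ | $\Theta(1)$ | $\Theta(\log n/\log\log n)$ |
| $n^{1-1/\log\log n}$ | $\Theta(\log\log n)$ | $\Theta(\log n/\log\log n)$ |
| $n/2^{\sqrt{\log n}}$ | $\Theta(\sqrt{\log n})$ | $\Theta(\log n/\log\log n)$ |
| $n/\log n$ | $\Theta(\log n/\log\log n)$ | $\Theta(\log n/\log\log n)$ |

#### 1.3.2 High-level Overview and Technical Contributions

It is well known that routing tables with $L$ entries allow routes of $O(\log n/\log L)$ hops. The difficulty is to keep such tables correct under adversarial churn. A table is too large to hand to a newcomer quickly. Refreshing it on a timer wastes work when the adversary is idle.

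As in earlier work, we group the nodes into random committees. We never move a node, and we let the *most senior* member act for its committee. W.h.p. this member was present throughout the last $n/2$ replacements. It therefore appears in every list of members made in that period, and it has heard everything announced in that period. Old lists remain usable, and no table ever needs to be handed over.

Each table entry must still be renewed once per period. Since newcomers are placed at random, the arrivals at a committee form a clock that runs at the speed of the global churn. We attach all renewals to this clock, which makes the work proportional to the churn in every interval.

For the first lower bound, the adversary always removes the oldest nodes, so nobody receives more than $O(bL)$ bits. A compression argument shows that these bits lead to only $O(bL)$ other nodes, however they are encoded. A fast protocol would then recover $\Omega(n)$ random bits from too few nodes.

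The bound for ordered sets is a lower bound for computing OR. The classical arguments assume that capacities are respected on all inputs. Here each choice of coins may overload a node on some inputs, and an overloaded node could compute OR at once. We instead track stability under random noise, and show that if stability decays too quickly then overloads are likely.

## 2 Solution Architecture

The construction has four parts.

- **Committees** act as reliable processors with $\tilde O(1)$ bits of state.
- **The backbone** is a network of polylogarithmic degree that carries maintenance traffic.
- **The express network** uses large tables and carries reads and writes.
- **Pages** hold the contents of the memory.

Let $N=2^m$ be the largest power of two not exceeding $n/(\beta\ln n)$, for a large constant $\beta$. Let $\rho=\Theta(\log n)$ be a sufficiently large multiple of $n/N$. Put
$$W=\lfloor L/8\rfloor,\qquad w_0=\lfloor\tfrac12\log\log n\rfloor,\qquad D=2\lceil m/w_0\rceil .$$
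Since $L=\Omega(\log n)$, we have $D=o(W)$. "The tail bound" refers to Appendix A.

We analyze an *ideal execution*, in which every committee processes all messages meant for it and its present members learn the result. Section 2.7 shows that the real execution coincides with it w.h.p.

### 2.1 Committees

Every node $v$ receives a permanent label $\ell(v)\in\{0,1\}^m$, which names its committee. Let $a_v$ and $e_v$ be its first and last rounds, with $a_v=0$ for initial nodes. The *roster* of committee $c$ in round $t$ is
$$A_t(c)=\{v:\ \ell(v)=c,\ \ a_v<t\le\max(e_v,a_v+2)\}.$$
So a node is *admitted* in the round after it arrives. It stays listed for at least two rounds, which leaves time to form edges to it.

Seniority is by arrival round, with ties broken by ID. The *leader* of $c$ in round $t$ is the most senior node of $A_{t-1}(c)\cap V_t$. A member acts as leader only when it knows that all more senior members have left.

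An *address of $c$ dated $s$* is the triple $(c,s,A_s(c))$. To *post* a message to an address is to send it to all listed nodes.

The *state* of a committee contains its roster, the round number, and the small tables and pending tasks described below. To *publish* an item is to include it in the state for one round. Each member keeps a private *archive* with the latest version of every published item that it has seen. Archives may be large, and are not part of the state.

> **Algorithm 1: round $t\ge B$ of committee $c$.**
>
> **Step 1.** The leader computes the state of round $t$ from the previous state, the posts of round $t-1$ and its archive. It sends this state to $A_t(c)$. Each member of $A_{t-1}(c)$ invites the nodes of that roster that it has not invited before. Each newcomer introduces itself, and its key, to its host.
>
> **Step 2.** The leader sends the committee's outgoing posts. Invitations are accepted. Hosts place their newcomers. Members post their own operations to $c$.
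>
> If there is no post to process, no roster change and no task due, the leader sends nothing.

### 2.2 Placing newcomers

Initial nodes choose independent uniform labels. Later nodes are placed with random samples prepared in advance, as in [3, 4].

The state of each committee contains an ordered *pool* of $T=\rho(2D+2)$ *tickets*. A ticket is an independent uniform label. Section 2.4 supplies an address for it.

Suppose that the host of a newcomer $v$ is the $i$-th node of its roster. The host takes the $i$-th ticket of its committee, and this becomes $\ell(v)$. It posts "admit $v$" to that ticket's address, and "ticket $i$ used" to its own committee. In the next round the used tickets are removed, and equally many fresh ones are appended. To make the ideal execution well defined, give $v$ a fresh uniform label if $i>\rho$. Lemma 5 shows that w.h.p. this never happens.

**Lemma 4.** *For every $t$, the labels of the nodes that arrived before round $t$ and the $NT$ tickets in the pools of round $t$ are independent and uniform.*

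*Proof.* We use induction on $t$. Condition on the labels of the nodes that arrived before round $t$. Together with the schedule, they determine the rosters of round $t$, and hence the pool positions used in that round. These positions are distinct because the hosts are distinct. So the new labels and the unused tickets are disjoint, fixed parts of an independent uniform family. Appending fresh tickets preserves the claim. ∎

### 2.3 Seniority and the arrival clock

For $t\ge B$, let $\sigma(t)$ be the least $s\ge B$ such that at most $n/2$ nodes arrive in rounds $s+1,\dots,t$. This function is nondecreasing. Since $4WC\le n/2$,
$$\sigma(t)\le\max(B,\,t-4W). \tag{1}$$
The nodes do not need to know $\sigma$. We use three more terms.

- A *veteran* of round $t$ is a node of $V_{\sigma(t)-1}\cap V_t$.
- An address is *valid in round $t$* if it is dated $\sigma(t)$ or later.
- A committee *ticks* in round $B$ and in every round in which it admits a node.

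**Lemma 5.** *W.h.p. the following hold for every committee $c$ and round $t\ge B$.*

1. *Some veteran of round $t$ has label $c$.*
2. *If $t\ge B+W$, then $c$ ticks in some round of $[\sigma(t),t-W]$.*
3. *At most $\rho$ nodes with label $c$ are present at some time in $[t-W,t]$. In particular $|A_t(c)|\le\rho$.*

*Proof.* By Lemma 4, a fixed set of at least $n/4$ nodes misses label $c$ with probability at most $e^{-n/(4N)}\le n^{-\beta/4}$. The veterans form a fixed set of at least $n/2-C\ge n/4$ nodes. This gives (1).

For (2), if $\sigma(t)=B$ we use the tick in round $B$. Otherwise, by minimality, more than $n/2$ nodes arrive in rounds $\sigma(t),\dots,t$. At most $(W+1)C\le n/4$ of them arrive in round $t-W$ or later. W.h.p. one of the others has label $c$, and it is admitted by round $t-W$.

The nodes present during $[t-W,t]$ form a fixed set of size at most $2n$, so (3) follows from the tail bound. A union bound over $c$ and $t$ finishes the proof. ∎

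From now on we assume these events.

**Lemma 6.** *The leader $u$ of $c$ in round $t$ is present and belongs to $A_s(c)$ in every round $s\in[\sigma(t),t]$. Suppose that the real execution has been ideal through round $t-1$. Then:*

1. *$u$ has received every post sent in round $t-1$ to an address of $c$ that is valid in round $t$;*
2. *$u$ has seen everything that $c$ published in rounds $\sigma(t),\dots,t-1$;*
3. *$u$ knows that it is the leader, and which nodes must be dropped from the roster.*

*Proof.* The leader is at least as senior as the veteran of Lemma 5(1), so it is a veteran itself. This gives the first assertion, and hence (1) and (2).

By inequality (1), $a_u\le t-3$. Consider any $v\in A_{t-1}(c)$ with $a_v\le t-3$. Both $u$ and $v$ belong to $A_{t-2}(c)$, so $u$ has invited $v$ by round $t-1$. (Initial members connect during the bootstrap.) Either the invitation went unanswered, in which case $v$ had left, or an edge was formed. In both cases $u$ knows whether $v\in V_t$. This covers all members senior to $u$ and all members that can be dropped in round $t$. ∎

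### 2.4 The backbone

Cut the $m$ label bits into $D/2$ digits of at most $w_0$ bits. Two committees are *neighbors* if their labels differ in exactly one digit. Each committee has $\tilde O(1)$ neighbors and keeps their addresses in its state.

A committee can *mail a letter* to any label by two-phase routing [24]. The letter travels to a uniformly random label and then to its destination. In each phase it fixes one digit per round, from left to right. Delivery takes exactly $D$ rounds.

**Lemma 7.** *Suppose that every committee is the origin and the destination of $\tilde O(1)$ of the letters mailed in each round. Then w.h.p. every committee handles $\tilde O(1)$ letters per round.*

*Proof.* Let $g$ be the assumed bound. Fix a mailing round, a number of hops and a committee $c$. In the first phase, after $j$ bits have been fixed, a letter can be at $c$ only if its origin agrees with $c$ on the last $m-j$ bits. There are at most $2^jg$ such letters, and each is at $c$ independently with probability $2^{-j}$. The second phase is symmetric, with destinations in place of origins. So the load is $O(g+\log n)$ w.h.p. Now sum over the $O(D)$ mailing rounds whose letters are in transit. ∎

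An *address request* carries the sender's current address and is answered with the recipient's. Committees keep the latest address received. We use two rules.

- **(R1)** When a committee ticks, it posts an address request to each neighbor.
- **(R2)** When it ticks or appends a ticket, it mails an address request to every ticket in its pool.

By Lemma 4, w.h.p. each label occurs $O(T)$ times in the pools of any round. So the requests and replies of (R2) satisfy the hypothesis of Lemma 7.

**Lemma 8.** *The state of $c$ in round $t$ contains addresses, valid in round $t+1$, of all its neighbors and of its first $\rho$ tickets.*

*Proof.* An appended ticket starts beyond position $T-\rho$ and advances by at most $\rho$ positions per round. It therefore needs more than $2D$ rounds to reach the first $\rho$ positions. By then its first request has been answered. The bootstrap supplies addresses dated $B$ for the neighbors and the initial tickets. This settles the case $t+1<B+W$, in which $\sigma(t+1)=B$.

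Otherwise $c$ ticked in some round $s\in[\sigma(t+1),t+1-W]$. The neighbors' replies arrived in round $s+2\le t$. Consider one of the first $\rho$ tickets, and say that it entered the pool in round $s'$. A request for it was mailed in round $\max(s,s')$, which lies in $[\sigma(t+1),t-2D]$. The reply has arrived and is valid. ∎

### 2.5 The express network

Let $K$ be the largest power of two not exceeding $W/2$. We cut the labels into digits a second time.

- The last $\min(m,\lceil\log\kappa\rceil)$ bits form *narrow* digits of at most $w_0$ bits.
- The bits before them form *wide* digits of at most $\log K$ bits.

Since $K=\Theta(L)$, we need only $k=O(\tau)$ digits. Every digit takes at most $K$ values.

Suppose that digit $i$ has $w$ bits. An *$i$-line* is a set of $2^w$ committees that agree outside digit $i$. Its *hubs* are the committees whose $i$-th digit is less than
$$R_i=\lceil\lambda2^w/n\rceil\le\min(2^w,\ 1+\lambda/C).$$
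Every committee has an *express link* to each hub of each of its lines. The addresses for these links are kept in the archives.

- **(R3)** Suppose that $c$ ticks in round $s>B$. For each $i$ and each $0\le j<R_i$, it mails an address request to hub $j$ of its $i$-line in round $s+j$. For the tick in round $B$ it uses round $B+((c_i+j)\bmod 2^w)$ instead, where $c_i$ is its $i$-th digit. Both sides publish the address that they receive.

**Lemma 9.** *W.h.p. the letters of (R3) satisfy the hypothesis of Lemma 7. In every round $t\ge B+W$, the leader at either end of an express link has an address of the other end that is valid in round $t+1$.*

*Proof.* By Lemma 5(3), a committee is serving at most $\rho+1$ ticks at any time. Each produces at most $k$ requests per round.

Fix an $i$-line, its hub $j$ and a mailing round $r$. The ticks of round $B$ produce at most one request from this line to this hub in round $r$. Every other such request is caused by a node that arrived in round $r-j-1$ with a label in the line. The expected number of these nodes is at most $CK/N\le n/N=O(\log n)$, so the tail bound applies. Replies have the same loads in reverse.

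Now consider the link from $c$ to one of its hubs. Committee $c$ ticked in some round $s\in[\sigma(t+1),t+1-W]$. The resulting exchange ended by round $s+K+2D\le t$. Both addresses are dated $s$ or later, so they are valid in round $t+1$. Both were published within $[\sigma(t),t]$, so the two current leaders have them by Lemma 6. ∎

### 2.6 Storing and accessing cells

Let $P$ be the largest power of two not exceeding $\min(M/n,K)$. A $\Theta(\log n)$-wise independent hash function gives each cell $x$ a uniform *home* $h(x)\in\{0,1\}^m$ and one of the $P$ *pages* of that home. Its seed has $O(\log^2n)$ bits and is part of every state.

A page lists its nonzero cells. Since $M\le nL$ and $K=\Theta(L)$, we have $M/(NP)=\tilde O(1)$. The schedule determines which cells are nonzero. By the tail bound, w.h.p. every page always has size $\tilde O(1)$.

- **(R4)** A committee publishes a page whenever it changes. After a tick in round $s$, it also publishes page $j$ in round $s+j$, for $0\le j<P$.

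**Lemma 10.** *The leader of a committee always has the current version of each of its pages.*

*Proof.* Consider round $t$. If $\sigma(t)=B$, the leader has seen every change since the pages were empty. Otherwise there was a tick in $[\sigma(t),t-W]$, and every page was published between that tick and round $t-1$. By Lemma 6 the leader saw these versions and all later changes. ∎

We route operations with combining, as in [2, 21]. The operations that the committees launch in round $r$ form *batch $r$*. An operation issued by $v$ in round $t$ is launched by $\ell(v)$ in batch $t+1$.

> **Algorithm 2: one batch.**
>
> **Combine.** Whenever a committee holds several operations or packets of the batch for one cell, it merges them into one packet. It keeps the largest written value, if any, and records where the parts came from.
>
> **Route.** For $i=1,\dots,k$, each packet takes two hops. It goes to a uniformly random hub of its current $i$-line. The hub forwards it to the committee of that line whose $i$-th digit agrees with the packet's home.
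>
> **Apply and return.** The home reads the cell and then applies the write. The old value travels back along the recorded routes, and the launching committees publish it.

**Lemma 11.** *Fix a batch independently of the protocol's coins. Suppose that each operation is attributed to a node $v$, present or not, and is launched by $\ell(v)$. Suppose that there are $\tilde O(\lambda)$ operations, $\tilde O(1)$ per node and $\tilde O(\kappa)$ per cell. Then w.h.p. every committee handles $\tilde O(1)$ operations and packets of this batch.*

*Proof.* By Lemma 4 and the tail bound, each committee launches $\tilde O(\lambda/N+1)=\tilde O(1)$ operations.

Fix an $i$-line. Its labels share a prefix $p$ of $j$ bits and a suffix $q$ of $f$ bits, where $j+w+f=m$. Let $n_x$ count the operations on cell $x$ that are launched from labels ending in $q$. W.h.p. over the labels,
$$\sum_x n_x=\tilde O(\lambda2^{-f}+1),\qquad n_x=\tilde O(\kappa2^{-f}+1)\ \text{ for all }x.$$

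Just before digit $i$ is fixed, the line holds no packet for $x$ unless $h(x)$ begins with $p$. In that case it holds at most $y_x=\min(2^w,n_x)$ packets for $x$. If the digit is wide, then $2^f\ge\kappa$. If it is narrow, then $2^w\le\log n$. Either way $y_x=\tilde O(1)$.

The hash function is independent of the labels. Applying the tail bound to it, the line holds at most
$$\sum_x y_x\,\mathbf 1[h(x)\text{ begins with }p]=\tilde O(\lambda2^{-f-j}+1)=\tilde O(\lambda 2^w/N+1)=\tilde O(R_i)$$
packets. Each packet chooses among $R_i$ hubs independently, so every hub receives $\tilde O(1)$ of them.

The packets forwarded to one committee of the line have homes that begin with a given string of $j+w$ bits. The same calculation with this longer prefix bounds their number by $\tilde O(\lambda/N+1)=\tilde O(1)$. The return trip has the same loads. ∎

**The warm-up.** Batches launched before round $B+W$ use the backbone digits and go directly from neighbor to neighbor. All these digits are narrow, so the proof of Lemma 11 applies even with $\lambda=\kappa=n$. Such a batch $r$ is applied in round $r+D/2$.

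A later batch $r$ uses the express network and is applied in round $\max(r+2k,\ B+W+D/2)$. Batches due in the same round are applied in order. Hence all batches take effect in the order of their launch, and only $O(\log n)$ are in progress at once. We declare the warm-up over in round $B+2W$.

### 2.7 Bootstrap and proof of the Main Theorem

**Lemma 12.** *W.h.p. the initial states can be set up in $O(\log n)$ rounds with polylogarithmic bandwidth.*

*Proof.* Pointer jumping on the path gives every node a rank in $\{0,\dots,n-1\}$ and the IDs of the nodes at distances $1,2,4,\dots$. The nodes of rank less than $N$ then form a hypercube. We call the node of rank $c$ the *founder* of $c$.

Each node sends its ID, key and label to the founder numbered by its rank modulo $N$, clearing one high bit of the rank per round. Each founder collects at most $\lceil n/N\rceil$ records. Two-phase routing on the hypercube takes each record to the founder of its label. The founders then draw their tickets, and fetch the rosters of their neighbors and tickets in the same way. Lemma 7, with one-bit digits, bounds all loads.

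Finally, rank $0$ broadcasts the hash seed. Each founder sends the state to its roster, and the members of each roster connect to each other. ∎

**Proof of the Main Theorem (Theorem 1).** By a union bound, w.h.p. all the events above hold in the ideal execution. All states then have $\tilde O(1)$ bits, and every committee sends and receives $\tilde O(1)$ bits per round. Labels never change, so a node receives only its own committee's traffic and at most one introduction per round. Thus nobody is overloaded.

We show by induction that the real execution is ideal through round $t$, and that the posts of round $t$ use addresses valid in round $t+1$. Lemma 12 starts the induction. Assume the claim for $t-1$. By Lemmas 6 and 10, each leader of round $t$ knows its role and has all the posts and pages that it needs. So it computes the ideal state.

Every host of round $t$ belongs to its committee's roster, so it has this state before Step 2. Every post of round $t$ goes to the sender's own committee, to a neighbor, to one of the first $\rho$ tickets, or along an express link. The committee's own address is current, and the others are valid by Lemmas 8 and 9. This completes the induction.

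Batches are applied in order, with reads before writes, so the memory is correct. The latency is $O(D+k)=O(\log n/\log\log n)$ during the warm-up. Afterwards it is $4k+O(1)=O(\tau)$.

It remains to count work. An idle committee costs nothing, and an active one costs $\tilde O(1)$ per round. The tasks caused by the ticks of round $B$ end during the warm-up. Every other activity has one of three causes.

- An operation causes $\tilde O(1)$ work within $O(\log n)$ rounds.
- A departure causes $\tilde O(1)$ work within three rounds.
- An arrival causes an admission, $\tilde O(1)$ edges, one new ticket and at most one tick. By (R1)–(R4), this is $\tilde O(\sum_iR_i+P)$ work within $O(D+\max_iR_i+P)$ rounds.

Since $R_i\le1+\lambda/C$ and $1\le P\le M/n$, the work bound follows. ∎

### 2.8 Extending the approach to dictionaries and ordered sets

We now prove the upper bounds of Theorem 3. Let $S_t$ be the set of keys of the nodes in the rosters of round $t$. It depends only on the schedule. It contains the keys of $V_{t-1}\cap V_t$ and is contained in the keys of $V_{t-2}\cup V_{t-1}\cup V_t$. Committees store keys alongside their rosters.

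**Dictionaries.** Use the memory with rate $\max(\lambda,C)$, contention $\kappa$ and size $n$. A committee writes $1$ to cell $x$ when it admits the holder of $x$, and $0$ when it drops that node. These writes are attributed to the holder. The initial keys are written in batch $B$, which uses the backbone. A query issued in round $t$ reads cell $x$ and learns whether $x\in S_t$. So $I=2$ and $Q=O(\tau)$.

**Ordered sets.** Use the memory with $\lambda=\kappa=C$ and $M=n$. Its latency is $O(1+\log C/\log\log n)$. Indeed, if $C<\sqrt n$ then $\log n/\log L\le2$. Otherwise $\log n/\log L=O(\log C/\log\log n)$.

Write keys as bit strings of equal length. For each string $p$, a cell $\mathrm{top}(p)$ holds the largest stored key with prefix $p$, or $0$ if there is none. The predecessor of $x=x_1x_2\cdots$ is the maximum of $\mathrm{top}(x_1\cdots x_{i-1}0)$ over the positions $i$ with $x_i=1$. It can be found with $O(\log n)$ parallel reads.

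Time is divided into cycles fixed in advance, each long enough for four successive batches to return. A cycle that starts in round $t$ changes the stored set into $S_t$. Each committee finds its insertions and deletions by comparing its roster with the one at the start of the previous cycle.

1. For each deleted key $x$, read the cells of all its prefixes and find its predecessor $y$ in the old set. Also answer all waiting queries.
2. For each deleted $x$, write $0$ to those prefix cells that held $x$.
3. The *candidates* are the inserted keys and the nonzero values $y$. Read the cells of all their prefixes. Discard a value $y$ if $\mathrm{top}(y)=0$, since this means that it was deleted.
4. Write each remaining candidate to those of its prefix cells that held a smaller value.

**Lemma 13.** *After a cycle, every cell $\mathrm{top}(p)$ is correct for the new set.*

*Proof.* Every nonzero value that survives in the cell, or is written to it, is a key of the new set with prefix $p$. If there is no such key, the cell is therefore zero. Otherwise let $z$ be the largest one.

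If $z$ was the old value of the cell, it is neither cleared nor overwritten. If $z$ was inserted, it is a candidate. In the remaining case, $z$ is an old key and a larger old key had prefix $p$. The old successor of $z$ then had prefix $p$ and was deleted, so $z$ is again a candidate. As the largest candidate with prefix $p$, it wins in batch 4. ∎

Attribute each operation to the node whose key or query caused it. All operations are then determined by the schedule. The first cycle starts in round $B$, inserts the initial keys, and runs on the backbone. Every later batch has $\tilde O(C)$ operations and $\tilde O(1)$ per node, because a cycle lasts $O(D)$ rounds. So Lemma 11 applies. By Lemma 5(3), each committee has $\tilde O(1)$ waiting queries.

A query waits at most one cycle, and sees the set $S_t$ from the start of the preceding cycle. Hence $I+Q=O(1+\log C/\log\log n)$. Empty batches cost nothing. For query rate at most $C$, Theorem 1(2) makes both structures dynamically resource competitive after the warm-up.

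## 3 Lower Bounds

We strengthen the model. All coins form one public string, and a node may address any ID. A node is told the departure round of every node that it is initially linked to or hears from. Edges then provide no further information and can be ignored.

The *view* of a node consists of its ID, lifetime, initial contacts, inputs and received messages. Once the coins are fixed, a node's actions are a function of its view. For the analysis, we continue an overloaded execution by delivering all messages. Each node still sends at most $b$ messages per step.

### 3.1 The cost of short lifetimes

**Proof of Theorem 2(1).** We may assume $Q\le L/4$, since otherwise $Q=\Omega(\log n)$.

*The schedule.* In every round the $C$ oldest nodes leave, so each newcomer stays for $\lfloor L\rfloor$ or $\lceil L\rceil$ rounds. IDs are drawn uniformly without repetition. Fix a round $t\ge B+2L+n$ after the warm-up. Let $\mu=\lfloor n/2\rfloor$, and let $Z\in\{0,1\}^\mu$ be uniform.

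For a shared memory, write $Z_i$ to cell $i$ before round $t$, one cell per round. For a dictionary, at least $n-C(I+Q)\ge\mu$ nodes are present throughout $[t-I,t+Q]$. Give the $i$-th of $\mu$ such nodes the key $2i+Z_i$, and give all other nodes fixed larger keys. In both cases one query reveals $Z_i$.

Let $s$ be a node that arrives in round $t-1$. Let $E_0$ be the execution without a query, and let $E_i$ be the one in which $s$ asks for $Z_i$ in round $t$. Number the steps of rounds $t,\dots,t+Q$ from $1$ to $J=2(Q+1)$. Let $U$ be the set of nodes present in these rounds, so $|U|\le2n$.

The *record* of $v\in U$ is its view in $E_0$ up to round $t+Q$. If $E_0$ is not overloaded, each record, with an $O(\log n)$-bit tag, can be written in exactly $\nu=O(bL)$ bits.

*The nodes that a query can reach.* Put $X_0=\{s\}$. Let $\Lambda_j$ be the set of IDs addressed in step $j+1$ by a node of $X_j$, in at least one of $E_0,\dots,E_\mu$. Let $X_{j+1}$ consist of $X_j$ and the nodes of $U$ whose IDs lie in $\Lambda_j$. Let $Y_j$ list the records of $X_j$, each tagged with the index at which its node was added. We claim that after $j$ steps:

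- (i) every node outside $X_j$ has the same view in all the executions;
- (ii) the views of the nodes of $X_j$ in all the executions can be computed from $Y_j$ and the coins.

Both are clear for $j=0$. In step $j+1$, the nodes outside $X_j$ send the same messages in all executions, and the nodes of $X_j$ reach only $X_{j+1}$. This gives (i).

For (ii), take $v\in X_{j+1}$. Its view after $j$ steps is known by induction if $v\in X_j$, and from its record otherwise. Its new messages from $X_j$ can be computed. Its other new messages are the same as in $E_0$, so they appear in its record with their senders' IDs. This proves the claim.

*Short strings name few nodes.* Fix the coins. By (ii), whenever $E_0$ is not overloaded we have $\Lambda_j=F_j(Y_j)$, for a function $F_j$ that depends neither on the assignment of IDs nor on $Z$. Also $|\Lambda_j|\le(\mu+1)\cdot2n\cdot b\le n^3$. Define $F_j$ to be empty on strings that are malformed or would give a larger set.

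Fix a string $y$ of length $r\ge1$. The probability that $F_j(y)$ contains the IDs of $r$ nodes of $U$ is at most
$$(2n)^r\,(n^3/n^6)^r=(2/n^2)^r .$$
Sum this over the $2^r$ strings, over all $r\ge1$, and over the $J=O(n)$ steps. The total is $o(1)$. So with probability $1-o(1)$, execution $E_0$ is not overloaded and, for all $j$,
$$|X_{j+1}|\le|X_j|+|Y_j|=(\nu+1)|X_j|.$$

*Counting information.* Let $Y=Y_J$ on this event, and let $Y$ be empty otherwise. Then $Y$ has at most $(\nu+1)^{J+1}$ bits. By (ii), each $Z_i$ can be guessed from $Y$ and the coins with probability $1-o(1)\ge3/4$. The coins are independent of $Z$, so Fano's inequality gives
$$(\nu+1)^{J+1}+1\ \ge\ H(Y)\ \ge\ \mu-\sum_iH(Z_i\mid Y,\text{coins})\ \ge\ \mu/6 .$$
Since $L=\Omega(\log n)$ and $b$ is polylogarithmic, $\log(\nu+1)=O(\log L)$. As $J+1\le5Q$, we conclude that $Q=\Omega(\log n/\log L)$. ∎

Under this schedule, the views of all present nodes total $O(nbL)$ bits. The same use of Fano's inequality shows that no protocol retains more than $O(nbL)$ random bits. The restriction $M\le nL$ in Theorem 1 is thus necessary up to polylogarithmic factors.

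### 3.2 The cost of contention

**Proof of Theorem 2(2).** This is the usual broadcast argument (see, e.g., [2]). Take two schedules that differ only in one node's input: the value that it writes, or the key with which it arrives. As soon as this input must be visible, $\min(\kappa,n-1)$ other nodes ask about it.

Fix coins for which both executions succeed. In one step, a node whose two views differ can make the views of at most $2b$ further nodes differ. All the askers must end with different views. Hence $(2b+1)^{O(I+Q)}\ge\min(\kappa,n-1)$, where $I=1$ for a shared memory. ∎

### 3.3 The cost of order

Let $x\in\{0,1\}^C$. In one round $r$ after the warm-up, $C$ nodes are replaced, and there is no other churn. The $i$-th newcomer holds key $i$ if $x_i=1$, and key $2n+i$ otherwise. All other keys are fixed and exceed $3n$. In round $r+I$, an old node asks for the predecessor of $n+1$. A predecessor exists exactly when $x\ne0$.

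Number the steps of rounds $r,\dots,r+I+Q$ from $1$ to $J=2(I+Q+1)$. For fixed coins, let $\mathrm{view}_j(v,x)$ be the view of $v$ after $j$ steps on input $x$. Each $\mathrm{view}_0(v,x)$ depends on at most one bit of $x$. Put
$$\eta=\frac1{10^5b},\qquad q=\frac{1000}{\eta},\qquad\theta_j=\frac1{10}(100q)^{-j}.$$

Define a random vector $\xi_j\in\{0,1\}^C$ as follows. Draw a parameter $\theta$ uniformly from $[0,\theta_j]$. Then set each coordinate to $1$ independently with probability $1-e^{-\theta}$.

Taking the coordinatewise OR of independent vectors of this kind adds their parameters. Shifting a uniform variable on $[0,\theta_j]$ by at most $q\theta_{j+1}=\theta_j/100$ changes its distribution by at most $0.01$. Therefore:

> $(*)$ The OR of $\xi_j$ and at most $q$ independent copies of $\xi_{j+1}$ is within total variation distance $0.01$ of $\xi_j$.

For fixed coins, call $x$ *$j$-stable* if the execution on $x$ is not overloaded and, for every node $v$,
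$$\Pr[\mathrm{view}_j(v,x\vee\xi_j)\ne\mathrm{view}_j(v,x)]\le0.1 .$$

**Lemma 14.** *Fix the coins. Let $z,z_1,\dots,z_q$ be copies of $\xi_{j+1}$, independent of each other and of $\xi_j$, and let $y=x\vee z_1\vee\dots\vee z_q\vee\xi_j$. Suppose that*

- *$x$ is $j$-stable,*
- *$x\vee z$ is $j$-stable with probability at least $1-\eta$, and*
- *the execution on $y$ is overloaded with probability at most $0.1$.*

*Then $x$ is $(j+1)$-stable.*

*Proof.* Consider any rule that assigns a *witness* node $u(z)$ to some of the values $z$ for which $x\vee z$ is $j$-stable. Let $\pi$ be the probability that $z$ has a witness. Call an index $i$ *lasting* if $z_i$ has a witness and
$$\mathrm{view}_j(u(z_i),y)=\mathrm{view}_j(u(z_i),x\vee z_i).$$
We first show that
$$\pi\ge\eta\quad\Longrightarrow\quad\Pr[\text{at least }q\pi/2\text{ indices are lasting}]\ge0.6. \tag{2}$$

Since $q\pi\ge1000$, Chebyshev's inequality shows that at least $0.9q\pi$ indices have witnesses, except with probability $0.1$. Condition on a value of $z_i$ that has a witness. By $(*)$ and the stability of $x\vee z_i$, index $i$ fails to last with probability at most $0.11$. By Markov's inequality, more than $0.4q\pi$ indices with witnesses fail to last with probability at most $0.275$. This proves (2). We apply it to two rules.

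*A fixed node is rarely affected.* Fix a node $u$. Make it the witness of $z$ whenever $x\vee z$ is $j$-stable and $\mathrm{view}_j(u,x\vee z)\ne\mathrm{view}_j(u,x)$. A lasting index then implies $\mathrm{view}_j(u,y)\ne\mathrm{view}_j(u,x)$. By $(*)$ and the stability of $x$, this has probability at most $0.11$. So (2) forces $\pi<\eta$. Allowing for the unstable values of $x\vee z$, we get
$$\Pr[\mathrm{view}_j(u,x\vee z)\ne\mathrm{view}_j(u,x)]\le2\eta\qquad\text{for every }u. \tag{3}$$

*New senders are rare.* Fix a node $v$. A *new sender* for $z$ is a node that sends to $v$ in step $j+1$ on input $x\vee z$, but not on input $x$. If $x\vee z$ is $j$-stable and has a new sender, let the witness be the one with the smallest ID. Suppose that $\pi\ge1/25$.

A new sender has a changed view, so by (3) each node is the witness with probability at most $2\eta$. Count the ordered pairs $(i,i')$, including those with $i=i'$, for which $z_i$ and $z_{i'}$ have the same witness. The expected count is at most $q+2\eta q^2\le3\eta q^2$. With probability at least $0.9$, the count is at most
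$$30\eta q^2=3\cdot10^{-4}\,q^2/b .$$
By (2), with probability at least $1/2$ this bound holds and at least $q/50$ indices are lasting. If those indices had at most $b$ distinct witnesses, Cauchy–Schwarz would give at least $(q/50)^2/b=4\cdot10^{-4}q^2/b$ pairs. So they have more than $b$ distinct witnesses.

Each of these witnesses has the same view on $y$ as on the corresponding $x\vee z_i$. It therefore sends to $v$ on input $y$. Thus $y$ is overloaded with probability at least $1/2$, contrary to the hypothesis. Hence $\pi<1/25$, and a new sender exists with probability at most $1/25+\eta$.

*Conclusion.* On input $x$, at most $b$ nodes send to $v$ in step $j+1$. If $\mathrm{view}_{j+1}(v,\cdot)$ differs between $x$ and $x\vee z$, then either there is a new sender, or the view after $j$ steps differs at $v$ or at one of those senders. By (3), the total probability is at most $1/25+\eta+2\eta(b+1)\le0.1$. ∎

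**Proof of Theorem 2(3).** Let $\varepsilon_j$ be the maximum, over $x$, of the probability over the coins that $x$ is not $j$-stable. A given bit of $\xi_0$ equals $1$ with probability at most $0.1$, so $\varepsilon_0\le1/n$.

The noise is independent of the coins. By Markov's inequality, the second hypothesis of Lemma 14 fails with probability at most $\varepsilon_j/\eta$ over the coins, and the third with probability at most $10/n$. Hence
$$\varepsilon_{j+1}\le\varepsilon_j+\varepsilon_j/\eta+10/n,\qquad\text{and so}\qquad\varepsilon_j\le(2/\eta)^j/n .$$

Suppose that $(10^{10}b)^J\le C/100$. Then $\varepsilon_J\le0.01$ and $\theta_JC\ge10$. The first inequality shows that the asker's final views on inputs $0$ and $\xi_J$ differ with probability at most $0.11$. The second gives
$$\Pr[\xi_J=0]=\mathbb E[e^{-\theta C}]\le\frac1{\theta_JC}\le0.1 .$$
By correctness, the asker's two answers then differ with probability at least $0.9-2/n$, a contradiction. So $(10^{10}b)^J>C/100$, which gives $I+Q=\Omega(\log C/\log\log n)$. ∎

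Section 2.8 and Theorem 2 together prove Theorem 3. The case $I>L/4$, which Theorem 2(1) excludes, already has maintenance time $\Omega(\log n)$.

## 4 Implications

**Classes of churn-resilient data structures.** Measured by update time plus query time, the boundaries sought in [1] are as follows.

**Corollary 15.** *Let $C=O(n/\log n)$ and $1\le t\le\log n/\log\log n$. After a warm-up, maintenance time $O(t)$ is achievable*

- *for a dictionary with polylogarithmic contention, if and only if $C\le n^{1-\Omega(1/t)}$;*
- *for an ordered set with query rate at most $C$, if and only if $C\le(\log n)^{O(t)}$.*

*Proof.* Solve the two bounds of Theorem 3 for $C$. ∎

So dictionaries with maintenance time $O(\log\log n)$ exist, up to churn $n^{1-\Omega(1/\log\log n)}$. They do not exist at churn $n/\log\log n$, the rate that [1] pairs with this time, since such a protocol would also tolerate churn $n/\log n$.

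The conjecture of [1] concerns skip lists. Read as a statement about ordered search on $O(\log n)$-bit keys, it is too strong by a factor of $\log\log n$. The corrected bound, however, already holds at churn $n^\varepsilon$, where dictionaries take constant time.

**General computation.** The memory also supports arbitrary parallel programs.

**Corollary 16.** *Consider a PRAM with $n$ processors, $O(\log n)$-bit words, polylogarithmic private memory and $\tilde O(nL)$ shared cells. Suppose that $\tilde O(\kappa)$ processors access any one cell per step, and that the largest write wins. After the warm-up, it can be simulated w.h.p. for polynomially many steps with slowdown $O(\tau)$. In particular, under churn $n^{1-\varepsilon}$ an EREW PRAM has slowdown $O(1/\varepsilon)$.*

*Proof.* Keep processor $i$ in the state of the committee of the $i$-th initial node, and attribute its operations to that node. Each committee holds at most $\rho$ processors. Once the program's own coins are fixed, its accesses do not depend on the coins of our protocol. So Lemma 11 applies with $\lambda=n$, and each PRAM step takes one batch. ∎

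## 5 Related Works

The closest work is [1], which supplies the model, the search problem and dynamic resource competitiveness. Its overlay is Spartan [4], which offers $O(\log n)$-round lookups and simulates message-passing algorithms on committees. The authors of [4] also remark that slower churn permits larger committee states. Committees go back at least to [9, 14]. The overlays of [4, 8, 11] withstand adversaries with delayed knowledge of the network, and those of [4, 8] tolerate higher churn than we consider. In these respects they are stronger than ours. They reshuffle continually, whether or not nodes are being replaced.

The idea that a more stable network can afford larger tables and shorter routes is well established. Degree $\Delta$ permits routes of length $O(\log n/\log\Delta)$ [20]. Constant-hop designs include [12, 13], and superpeers [19] are the origin of our use of a few hubs. Accordion [15] adapts its tables to a bandwidth budget, and [22] studies when multi-hop routing pays off. These works do not give guarantees under heavy adversarial churn. To our knowledge, neither such a guarantee for the whole trade-off nor a matching lower bound for arbitrary protocols was known.

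Measuring time by turnover follows the half-life of Liben-Nowell, Balakrishnan and Karger [16]. Kademlia [18] prefers old contacts on statistical grounds, whereas our use of seniority needs no assumption on lifetimes. Luby [17] proves sharp bounds relating storage and repair traffic under random failures. Our remark on capacity is a coarse statement of the same kind.

The treatment of IDs in Section 3.1 is an incompressibility argument in the style of [10]. Lower bounds for OR are classical for exclusive-write PRAMs [6, 7], and the polynomial method gives them for massively parallel computation [23]. Those proofs use that the access restriction holds on every input. Lemma 14 needs it only with probability $1-1/n$ on each input.

## 6 Concluding remarks and discussion

We have determined the optimal time of dictionaries, ordered sets and shared memory under oblivious churn of up to $O(n/\log n)$ nodes per round, for the workloads stated above. Dictionaries and shared memory are limited by how much a node can learn in its lifetime, and by contention. Ordered sets are limited by how many keys can change at once.

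Several questions remain open. Our protocols need bounds on churn and workload in advance, and we do not know whether constant latency survives an adversary with delayed knowledge of the network. When $\lambda\gg C$ we spend $\tilde O(\lambda/C)$ work per replaced node, and we have no matching lower bound. Finally, Theorem 2(3) relies on overload being forbidden, as it is in [1]. It does not cover models such as [2], where excess messages are dropped.

## References

1. J. Augustine, A. Cruciani, I. A. Gillani. Highly dynamic and fully distributed data structures. arXiv:2409.10235.
2. J. Augustine, M. Ghaffari, R. Gmyr, K. Hinnenthal, F. Kuhn, J. Li, C. Scheideler. Distributed computation in node-capacitated networks. SPAA 2019.
3. J. Augustine, G. Pandurangan, P. Robinson, S. Roche, E. Upfal. Enabling robust and efficient distributed computation in dynamic peer-to-peer networks. FOCS 2015.
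4. J. Augustine, S. Sivasubramaniam. Spartan: Sparse robust addressable networks. arXiv:1907.12028.
5. M. Bellare, J. Rompel. Randomness-efficient oblivious sampling. FOCS 1994.
6. S. Cook, C. Dwork, R. Reischuk. Upper and lower time bounds for parallel random access machines without simultaneous writes. SIAM J. Comput., 1986.
7. M. Dietzfelbinger, M. Kutyłowski, R. Reischuk. Exact lower time bounds for computing Boolean functions on CREW PRAMs. JCSS, 1994.
8. M. Drees, R. Gmyr, C. Scheideler. Churn- and DoS-resistant overlay networks based on network reconfiguration. SPAA 2016.
9. A. Fiat, J. Saia. Censorship resistant peer-to-peer content addressable networks. SODA 2002.
10. R. Gennaro, L. Trevisan. Lower bounds on the efficiency of generic cryptographic constructions. FOCS 2000.
11. T. Götte, V. Ravindran Vijayalakshmi, C. Scheideler. Always be two steps ahead of your enemy. arXiv:1810.07077.
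12. A. Gupta, B. Liskov, R. Rodrigues. One hop lookups for peer-to-peer overlays. HotOS 2003.
13. I. Gupta, K. Birman, P. Linga, A. Demers, R. van Renesse. Kelips: Building an efficient and stable P2P DHT through increased memory and background overhead. IPTPS 2003.
14. F. Kuhn, S. Schmid, R. Wattenhofer. Towards worst-case churn resistant peer-to-peer systems. Distributed Computing, 2010.
15. J. Li, J. Stribling, R. Morris, M. F. Kaashoek. Bandwidth-efficient management of DHT routing tables. NSDI 2005.
16. D. Liben-Nowell, H. Balakrishnan, D. Karger. Analysis of the evolution of peer-to-peer systems. PODC 2002.
17. M. Luby. Repair rate lower bounds for distributed storage. arXiv:2002.07904.
18. P. Maymounkov, D. Mazières. Kademlia: A peer-to-peer information system based on the XOR metric. IPTPS 2002.
19. A. T. Mızrak, Y. Cheng, V. Kumar, S. Savage. Structured superpeers: Leveraging heterogeneity to provide constant-time lookup. WIAPP 2003.
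20. M. Naor, U. Wieder. Novel architectures for P2P applications: The continuous-discrete approach. ACM Trans. Algorithms, 2007.
21. A. Ranade. How to emulate shared memory. JCSS, 1991.
22. R. Rodrigues, C. Blake. When multi-hop peer-to-peer routing matters. IPTPS 2004.
23. T. Roughgarden, S. Vassilvitskii, J. R. Wang. Shuffles and circuits (on lower bounds for modern parallel computation). JACM, 2018.
24. L. Valiant, G. Brebner. Universal schemes for parallel communication. STOC 1981.

## Appendix A: Useful Mathematical Tools

**Theorem 17 (Bellare and Rompel [5]).** *Let $r\ge4$ be even. Let $X$ be a sum of $r$-wise independent random variables with values in $[0,1]$, and let $\mu=\mathbb E[X]$. For every $A>0$,*
$$\Pr[|X-\mu|\ge A]\le8\left(\frac{r\mu+r^2}{A^2}\right)^{r/2}.$$

Taking $A=4(\mu+r)$ bounds the probability by $8\cdot4^{-r}$. Choosing $r=\Theta(\log n)$ and rescaling gives the tail bound used in the paper: a sum $X$ of $r$-wise independent variables with values in $[0,g]$ satisfies $X=O(\mathbb E[X]+g\log n)$ w.h.p.
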